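# A SHARP WORST-CASE LOCALITY BOUND FOR NOISY PAPANGELOU FIELDS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Denoising Papangelou Score Matching (DPSM) generates point patterns from the insertion fields of thinned, Poisson-contaminated data. We show that this corruption can make the fields difficult even when the data are simple. In every dimension $d\ge2$, we construct multitype hard-core processes with a fixed interaction rule and bounded, position-dependent activities. They are finitely dependent and have exact local samplers. On a window of side $L$, for each integer $R\le L/11$, one of them forces every field of range $R$ to have error $\Omega(L^d/R)$. With a suitable constant reference intensity, this holds throughout any prescribed compact interval of positive noise levels. A global summary of $o(L^d/R)$ bits does not help. Integrated over noise levels, this order is the largest possible for locally stable finite-range Gibbs processes. Assuming that learning parity with noise is hard, the same family forces error $L^{d-\eta}$ on polynomial-time algorithms of any architecture, for every $\eta>0$. The bounds concern the field error, which DPSM minimizes and uses to certify generation.

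## 1 INTRODUCTION

Models of spatial point patterns usually rest on local interactions: whether a point fits at a location depends on its neighbors. DPSM (Anonymous, 2027) turns this description into a generative method. It corrupts the data by thinning and Poisson superposition, fits the Papangelou field at each noise level, and bounds generation error through the integrated field error. For interacting processes, its fitted fields combine finite-range terms with the global type counts.

This guarantee is useful only if the noisy fields can be approximated well. Locality of noisy scores is known at high temperature, and it can fail in the presence of long-range order. These facts leave open how much nonlocality the corruption itself can create, particularly in the plane, where tissue images lie.

Here we show that it can create as much as any locally stable finite-range Gibbs process can have. Our examples have exact independence beyond a fixed distance. Corruption hides their isolated points and leaves their dense clouds readable. The clouds then form the transcript of a fault-tolerant computation, and the noisy field depends on its outcome. Our contributions are:

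- **A sharp locality bound.** Finitely dependent, inhomogeneous hard-core processes can force error $\Omega(1/R)$ per unit volume on all fields of range $R$, already for $d=2$. An area-law argument matches this order after integration over time.
- **The cost of global information.** A summary of the whole configuration must carry $\Omega(1/R)$ bits per unit volume to remove this error.
- **A computational barrier.** Under the learning parity with noise assumption, no polynomial-time algorithm attains error $L^{d-\eta}$ on the whole family, even when given the exact clean energy.

## 2 RELATED WORK

**Local denoisers.** Hu et al. (2025) derive local denoisers from decay of conditional mutual information. Xi (2026) relates the range of a smoothed score to posterior spatial mixing. Huang et al. (2026) characterize the success of finite-window masked diffusions for a class of models on sparse random graphs. They bound the output error, whereas we study field error in Euclidean space. Independent noise can also destroy quasilocality (van Enter et al., 2002; Jahnel & Külske, 2017). That is a continuity property, and its failure does not give a rate for average error. Our upper bound is a short application of the area law (Wolf et al., 2008); Le (2026) gives a related tiling bound for loop models. The main results here are the lower bounds.

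**Fault tolerance and conditional dependence.** The closest precedent is Zhang & Gopalakrishnan (2025). They prove decay of conditional mutual information for noisy high-temperature Gibbs measures, and describe a classical parity chain whose long-range dependence disappears at positive temperature. Following Raussendorf et al. (2005), they obtain robust long-range dependence from fault-tolerant quantum cluster states. We take from them the idea of using fault tolerance. Our setting also requires planar geometry, classical pair interactions, secrecy when every variable can leak, and a constant information rate.

Appendix A adapts the constant-rate architecture on a line of Gidney & Bergamaschi (2025), which builds on Yamasaki & Koashi (2024) and the cat-state measurements of Shor (1996). We prove the linear-algebraic version that we need. Deducing secrecy from dual error correction follows Shor & Preskill (2000).

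**Hardness of scores.** Song (2024) and Chewi et al. (2025) prove cryptographic hardness of estimating scores from samples of an unknown law. Montanari & Vu (2025) study easily sampled matrix distributions whose denoising is conjecturally hard. Our hard laws are known to the algorithm and are planar, pairwise and finitely dependent.

## 3 PRELIMINARIES

### 3.1 CORRUPTION AND FIELD ERROR

Let $W=[0,L)^d$, with $L$ an integer, be divided into unit cells. Points have one of $K$ types, and $\mu$ is Lebesgue measure times counting measure. The reference $\nu$ gives each type a constant positive intensity. For $a=e^{-t}$, the corrupted configuration $X_t$ keeps each point of $X_0\sim P_0$ with probability $a$ and adds an independent Poisson process of intensity $(1-a)\nu$.

Write $f$ and $\lambda_t$ for the Papangelou intensities of $X_0$ and $X_t$. The error of a positive field $\widehat\lambda$ is

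$$\mathcal E_t(\widehat\lambda)=\mathbb E\int D_{\rm P}\big(\lambda_t(u;X_t)\,\|\,\widehat\lambda(u;X_t)\big)\,\mu(\mathrm du),\qquad D_{\rm P}(x\|y)=x\log\frac xy-x+y. \tag{1}$$

This is the excess negative pseudolikelihood (Anonymous, 2027, Theorem 1). The total variation bound in Theorem 5 of that paper contains a term at least $(\frac12\int_\varepsilon^T\mathcal E_t\,\mathrm dt)^{1/2}$.

### 3.2 LOCAL FIELDS AND GLOBAL SUMMARIES

A field has *range $R$ and summary $S$* if $\widehat\lambda(u;X)$ is a function of $u$, the points of $X$ within sup-distance $R$ of $u$, and a countably valued statistic $S(X)$. Both functions may depend arbitrarily on $t$ and $P_0$. We write $H(S)$ for the entropy of $S(X_t)$ in bits. A field of *range $R$* has constant $S$.

### 3.3 HARD-CORE PROCESSES

A multitype hard-core process has density proportional to

$$\prod_i\beta(x_i,m_i)\prod_{i<j}\Gamma_{m_im_j}^{\mathbf 1\{\|x_i-x_j\|<r\}} \tag{2}$$

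relative to the unit Poisson process. Here $\Gamma$ is a symmetric zero–one matrix and $0^0=1$. Its birth–death chain inserts points at rate $f$ and removes each point at unit rate.

## 4 LIMITS OF PAPANGELOU FIELD MATCHING

### 4.1 A FAMILY OF SIMPLE DATA LAWS

Fix $d\ge2$ and $0<\varepsilon<T<\infty$. Appendix B.1 defines families $\mathcal H_L$ of processes (2). The parameters $K,\Gamma,r$ depend only on $d$. The activities are constant on cells and bounded by a constant $B$. Throughout, $B,\Lambda,c,C,\gamma$ are positive constants depending only on $d,\varepsilon,T$.

**Proposition 1 (The clean laws).** *Every $P_0\in\mathcal H_L$ can be sampled exactly in three rounds of operations on adjacent cells. Its restrictions to regions at sup-distance greater than $3$ are independent. Its birth–death chain has spectral gap at least $\gamma$.*

The construction supplies an intensity $\Lambda$ and an absolute constant $t_0$. Call $(\nu,t)$ *admissible* if $t\in[\varepsilon,T]$ and either

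- $\nu\equiv\Lambda$, or
- $0<\nu\le\Lambda$ and $t\ge t_0$.

All mean intensities in $\mathcal H_L$ are at most $\Lambda$. The second case therefore includes references that match the mean count of each occurring type.

### 4.2 LOCAL FIELDS

**Theorem 2 (Locality lower bound).** *For all integers $R\ge1$ and $L\ge11R$ there is $P_0\in\mathcal H_L$ such that, for every admissible $(\nu,t)$ and every field of range $R$ and summary $S$,*

$$\mathcal E_t(\widehat\lambda)\ \ge\ c\,\frac{L^d}{R}-C\,H(S). \tag{3}$$

Type counts have entropy $O(\log L)$. Thus (3) covers the interacting-process fields of DPSM, as well as position-dependent neural fields with the same inputs. For large $L$, the DPSM generation bound is trivial for all of them, even at range $\lfloor L/11\rfloor$.

**Proposition 3 (Matching upper bound).** *Let $P_0$ have a hereditary density whose Papangelou intensity is at most $B$ and depends only on points within distance $r$. For every reference $\nu$ and $0<R\le L$, there are fields $\widehat\lambda_t$ of range $R$ with*

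$$\int_0^\infty\mathcal E_t(\widehat\lambda_t)\,\mathrm dt\ \le\ 2dKBr\,\frac{L^d}{R}.$$

For $\nu\equiv\Lambda$ and integers $1\le R\le L/11$, the two results give

$$\sup_{P_0\in\mathcal H_L}\ \inf_{\text{range }R}\ \int_\varepsilon^T\mathcal E_t\,\mathrm dt\ \asymp\ \frac{L^d}{R}. \tag{4}$$

Enlarging the supremum to all laws in Proposition 3, including those with phase transitions, leaves the order unchanged. In the worst case, finite dependence and a uniform spectral gap improve only the constant.

### 4.3 EFFICIENTLY COMPUTABLE FIELDS

A global architecture can escape Theorem 2. To treat such architectures we use the standard decisional assumption for learning parity with noise, in syndrome form with linearly many samples.

**Assumption (LPN).** Let $\Phi'$ be a uniform binary $s\times\lceil3s/2\rceil$ matrix, and let $e'$ have independent Bernoulli$(1/50)$ entries. Polynomial-size circuits distinguish $(\Phi',\Phi'e')$ from a uniform pair with advantage $o(1)$.

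**Theorem 4 (Computational lower bound).** *Assume LPN and fix $\eta\in(0,1)$. There are $L_k\to\infty$ and random laws $P_0\in\mathcal H_{L_k}$ with the following property. Fix an admissible $(\nu,t)$ and a randomized polynomial-time algorithm that maps $(\beta,X,u)$ to a positive value $\widehat\lambda(u;X)$. Then, for all large $k$,*

$$\mathbb E\,\mathcal E_t(\widehat\lambda)\ \ge\ L_k^{d-\eta},$$

*where the expectation is over $P_0$ and the algorithm's randomness.*

The algorithm receives $\beta$ as a table and reads locations to finite precision. It can use $\beta$ to draw its own training set, so the theorem covers every polynomial-time training procedure. Appendix C proves Theorems 2 and 4 and Proposition 3.

## 5 DISCUSSION

A simple clean energy does not ensure a tractable noise path. In our examples direct sampling is easy, while accurate noisy fields require long-range information and, under LPN, superpolynomial computation. Approximation guarantees for DPSM that beat (4) need hypotheses beyond finite range, finite dependence and a spectral gap.

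The results have three limits. They bound field error, and do not exclude an inaccurate field whose final samples are good. The activities are inhomogeneous and depend on the scale, so the rate for stationary finitely dependent planar processes is not determined here. Finally, the constants are far from practical values.

## A FAULT-TOLERANT PARITY CIRCUITS

All linear algebra is over $\mathbb F_2$.

### A.1 GATES AND NULL HISTORIES

A *circuit* acts on a row of blocks, each holding $D$ bits called *lines*. Each layer partitions the row into *gates*, which occupy one block or two adjacent blocks. A gate is either $\operatorname{probe}(h)$ or $\operatorname{scramble}(g)$, for a vector $h$ or $g$ on its lines. Unspecified gates are $\operatorname{probe}(0)$ on one block. The *dual* circuit exchanges probes and scrambles and keeps the vectors.

Let $F$ be a set of gates, called faults. An *$F$-null history* assigns a state to the row before and after each layer. At each gate outside $F$, the input $x$ and output $x'$ must satisfy

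$$\operatorname{probe}(h):\ x'=x,\ \ h\cdot x=0;\qquad\qquad \operatorname{scramble}(g):\ x'+x\in\{0,g\}.$$

Faults impose no condition.

Reserve one line of block $i$ as an ancilla, with unit vector $a_i$. The other $D-1$ lines are data. For a data vector $g=(g_i)$ on consecutive blocks, the *long scramble* of $g$ has nine layers:

1. Scramble every $a_i$.
2. Run three rounds, each of which probes all $a_i+a_{i+1}$ in two layers.
3. Scramble every $a_i+g_i$.
4. Probe every $a_i$.

The *long probe* is the dual sequence.

**Lemma A.1 (Long operations).** *Consider an $F$-null history of a long operation with at most two faults, and let $U$ be the set of blocks they touch. A long scramble of $g$ adds $\alpha g$ to the data outside $U$, for a single $\alpha\in\mathbb F_2$. A long probe of $h$ preserves the data outside $U$. If it has no faults, the data satisfy $h\cdot x=0$.*

*Proof.* In a long scramble, one round of step 2 has no faults. During that round all ancillas have a common value $\alpha$. For $i\notin U$, the ancilla keeps this value until step 3, which adds $\xi_i(a_i+g_i)$. Step 4 forces $\xi_i=\alpha$.

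In a long probe only faults can change data. Without faults, step 1 forces the ancillas to vanish and step 2 preserves their sum. Adding the conditions of step 3 gives $h\cdot x=0$. □

### A.2 ONE LEVEL OF ENCODING

Let $n=2^m$ with $m\ge10$, and let $\mathsf C$ be the Reed–Muller code $\mathrm{RM}(m-4,m)$. It has distance $16$ and contains its dual $\mathsf C^\perp=\mathrm{RM}(3,m)$, whose dimension is $\rho=\sum_{i\le3}\binom mi<n/2$.

Choose an information set $I_{\rm p}$ for $\mathsf C^\perp$. Its complement is an information set for $\mathsf C$, and so contains a second information set $I_{\rm s}$ for $\mathsf C^\perp$. Let $I_0$ be the remaining $n-2\rho$ coordinates. For $i\in I_0$, let $c_i^{\rm p},c_i^{\rm s}\in\mathsf C$ agree with the $i$th unit vector outside $I_{\rm p}$ and $I_{\rm s}$, respectively. Their supports give

$$c_i^{\rm p}\cdot c_j^{\rm s}=\mathbf 1\{i=j\}. \tag{5}$$

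Let $\mathcal C$ be a circuit with block size $(n-2\rho)(D-1)$. We build a circuit $\mathcal C^\downarrow$ with block size $D$. Each block of $\mathcal C$ becomes a *group* of $n$ blocks, whose data form an $n\times(D-1)$ matrix. The original lines are identified with the entries in rows $I_0$.

- A *cleaning* of a group applies the long probe and the long scramble of each basis vector of $\mathsf C^\perp$ in each column, in any fixed order.
- The *gadget* for $\operatorname{probe}(h)$ repeats the following three times: clean its one or two groups in parallel, then apply the long probe of $\bar h$ across them. In each group and column, $\bar h=\sum_ih_ic_i^{\rm p}$.
- The gadget for $\operatorname{scramble}(g)$ is the same, with the long scramble of $\bar g=\sum_ig_ic_i^{\rm s}$.
- The *encoder* of a group probes each data bit in rows $I_{\rm p}$ and scrambles each data bit in rows $I_{\rm s}$, and then cleans. The *decoder* performs these two stages in the opposite order.

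The circuit $\mathcal C^\downarrow$ consists of encoders on all groups, the gadgets for the layers of $\mathcal C$, and decoders on all groups. Every gadget has depth $\tau=27(2\rho(D-1)+1)$, and encoders and decoders have smaller depth. Each of these pieces has at most $V=2n\tau$ gates.

**Lemma A.2 (Level reduction).** *Let $F$ and $F^+$ be sets of gates of $\mathcal C^\downarrow$ and $\mathcal C$. Suppose the gadget of each gate outside $F^+$ contains at most two gates of $F$. Then each $F$-null history of $\mathcal C^\downarrow$ yields an $F^+$-null history of $\mathcal C$. The initial states agree on the identified lines of every group whose encoder avoids $F$. The final states agree likewise when the decoder avoids $F$. The same holds for the two dual circuits.*

*Proof.* Define $\operatorname{dec}$ on a group by replacing each column with a nearest codeword $z\in\mathsf C$ and returning $(c_i^{\rm p}\cdot z)_{i\in I_0}$. Apply it at the gadget boundaries. Adding a word of $\mathsf C^\perp$ to a codeword does not change its decoded value. By Lemma A.1 and $\mathsf C^\perp\subseteq\mathsf C$, the columns lie in $\mathsf C$ before and after a cleaning without faults, and their decoded values are preserved.

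Consider a gadget with at most two faults. They touch at most four blocks, and one of the three repetitions avoids them. Let $x^*$ be the data after that repetition's cleaning. Its columns lie in $\mathsf C$. In a probe gadget we also have $h\cdot\operatorname{dec}(x^*)=\bar h\cdot x^*=0$.

By Lemma A.1, the data at either end of the gadget differ from $x^*$ by words of $\mathsf C^\perp$, an error in at most four rows and, in a scramble gadget, a multiple of $\bar g$. The code has distance $16$, so decoding removes the error. By (5), both ends decode to $\operatorname{dec}(x^*)$ in a probe gadget. In a scramble gadget they do so up to multiples of $g$. These are the required gate conditions.

In an encoder without faults, the first stage preserves rows $I_0$ and forces rows $I_{\rm p}$ to vanish. The cleaning forces each column $z$ to lie in $\mathsf C$. Since $c_i^{\rm p}$ is supported on $I_{\rm p}\cup\{i\}$, we have $c_i^{\rm p}\cdot z=z_i$. The same reasoning applies to a decoder.

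Dualizing exchanges $(I_{\rm p},c^{\rm p})$ with $(I_{\rm s},c^{\rm s})$ and reorders the cleanings. The argument is unchanged. □

### A.3 CONCATENATION AT CONSTANT RATE

At level $j\ge0$ use $m_j=\lceil10(3/2)^j\rceil$, with the corresponding $n_j,\rho_j,\tau_j,V_j$. Put $D_0=2$ and $D_{j+1}=(n_j-2\rho_j)(D_j-1)$, and define

$$N_k=\prod_{j<k}n_j,\qquad\Theta_k=\prod_{j<k}\tau_j,\qquad\Omega_k=\prod_{j<k}V_j\ge\max(N_k,\Theta_k).$$

The series $\sum\rho_j/n_j$ and $\sum1/D_j$ converge. Hence, for an absolute $c_0>0$,

$$c_0N_k\le D_k\le2N_k. \tag{6}$$

Since $V_j\le54n_j^2D_j$, we have $\log V_j=O((3/2)^j)$. Consequently

$$M:=\prod_{j\ge0}V_j^{2^{-j}}<\infty,\qquad\Omega_{k+1}\le M^{2^k},\qquad\log\Omega_k=O(\log D_k). \tag{7}$$

Given an $s\times D_k$ matrix $\Phi$, let $\mathcal C_k$ probe its rows in turn on a single block, and set $\mathcal C_j=\mathcal C_{j+1}^\downarrow$. The circuit $\mathcal C_0$ has $N_k$ blocks of two lines. Its encoders and decoders contribute depth at most $2\sum_{j=1}^k\Theta_j\le4\Theta_k$, so its depth $\ell$ satisfies

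$$s\Theta_k\le\ell\le(s+4)\Theta_k. \tag{8}$$

The $D_k$ lines identified with those of $\mathcal C_k$ are the *message lines*.

For a fault set $F=F_0$ in $\mathcal C_0$, let $F_{j+1}$ contain the gates whose gadgets have at least two gates of $F_j$. A message line is *spoiled by $F$* if $F_k\ne\emptyset$, or if for some $j<k$ the encoder or decoder of its group in $\mathcal C_j$ meets $F_j$. The positions and kinds of all gates are independent of $\Phi$, and so is this definition.

**Proposition A.3 (Protected message lines).**

1. *For each $(F\cup F')$-null history of $\mathcal C_0$, some $z\in\ker\Phi$ agrees with both the initial and the final state on every message line spoiled by neither $F$ nor $F'$.*
2. *For each $F$-null history of the dual, the sum of the initial and final states agrees with a vector in the row space of $\Phi$ on every message line not spoiled by $F$.*
3. *Suppose $s\le4\Omega_{k+1}$ and gates enter $F$ independently with probabilities at most $p_0\le1/(2M^2)$. Then each message line is spoiled with probability at most $8M^2p_0$.*

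*Proof.* A gadget of a gate outside $F_{j+1}\cup F'_{j+1}$ contains at most two gates of $F_j\cup F'_j$. Apply Lemma A.2 at each level. Unless every line is spoiled, we reach a history of $\mathcal C_k$ without faults, which is a constant element of $\ker\Phi$. In the dual, we reach a history that changes only by rows of $\Phi$. This proves the first two claims.

Gadgets are disjoint, so gates enter $F_j$ independently. Their probabilities are at most $p_j$, where $p_{j+1}=(V_jp_j)^2$. Induction gives

$$V_jp_j=\Big(p_0\prod_{i\le j}V_i^{2^{-i}}\Big)^{2^j}\le(Mp_0)^{2^j}.$$

By (7), the spoiling probability is at most

$$sp_k+2\sum_{j<k}V_jp_j\le4(M^2p_0)^{2^k}+4Mp_0\le8M^2p_0.\qquad\square$$

## B REALIZATION BY HARD-CORE PROCESSES

Fix the absolute constants

$$\delta=10^{-5},\qquad p=\frac{\delta}{42M^2},\qquad q=(p/9)^4,\qquad t_0=\log(1/q).$$

Choose $\Lambda$ so that $e^{-2T}\Lambda\ge4/q$ and $(1-e^{-\varepsilon})\Lambda\ge64/q^2$.

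### B.1 THE DATA FAMILY

A *parity system* places at most eight *keys* and eight *checks* in each cell. Keys are independent bits, each equal to one with probability $\theta\in\{1/2,1/50\}$. A check is a sum of between one and four keys from its own or adjacent cells, including diagonal neighbors. Each key occurs in at most four checks.

Give each key one slot, and each check a *witness* slot and a *cloud* slot. A slot is the product of the cell with a reserved set of types.

- A key slot has one type and admits at most one point. Its activity is $q^{-g}(1-\theta)/\theta$, where $g$ is the number of checks containing the key. The key equals one when the slot is empty.
- A witness slot admits at most one point. It has a type for each nonempty subset $w$ of the check's keys, with activity $((1-q)/q)^{|w|}e^{\Lambda\mathbf 1\{|w|\text{ odd}\}}$. This point excludes the key points of $w$. If $|w|$ is odd, it also excludes the check's cloud points. An empty slot represents $w=\emptyset$.
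- A cloud slot has one type, with activity $\Lambda$.

All other activities are zero. Let $\mathcal H_L$ consist of the resulting processes.

These rules have the form (2) with $r=2d$ and a single matrix $\Gamma$. Let a type record its cell index modulo $4d+1$, its role and index within the cell and, for a witness, the relative addresses of the keys in $w$. Conflicting points lie in equal or adjacent cells, hence within distance $r$. For any two points within distance $r$, the residues determine the offset between their cells. Their types therefore determine whether they conflict.

*Proof of Proposition 1.* Summing over a cloud gives $e^\Lambda$ if $|w|$ is even and $1$ otherwise. Each subset $w$ of the check's keys equal to one thus has total weight $e^\Lambda((1-q)/q)^{|w|}$. Summing over $w$ gives a factor $1/q$ for each such key. A key therefore has weight $q^{-g}$ when empty and $q^{-g}(1-\theta)/\theta$ when occupied. This identifies an exact sampler, with all locations uniform in their cells:

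1. Draw the keys independently.
2. For each check, start from its keys equal to one. Omit each independently with probability $q$, and call the result $w$.
3. Draw a Poisson$(\Lambda)$ cloud if $|w|$ is even, and no cloud otherwise.

The independent randomness $Z_v$ attached to a cell $v$ affects only its neighborhood $N(v)$ of at most $3^d$ cells. This proves finite dependence.

For the gap, the Efron–Stein inequality gives

$$\operatorname{Var}G\le\sum_v\mathbb E\operatorname{Var}(G\mid Z_{-v})\le\sum_v\mathbb E\operatorname{Var}(G\mid X_0\text{ outside }N(v)).$$

Freeze the outside of $N(v)$. Run two stationary copies of the chain inside it, with independent initial states and common birth proposals and lifetimes. They agree once the initial points have died and no proposal is alive. Live proposals form an $M/M/\infty$ queue with arrival rate at most $3^dKB$. The coupling time therefore has an exponential tail at a uniform rate $\gamma'>0$.

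Autocovariances of bounded functions decay at this rate, so by reversibility the local gap is at least $\gamma'$. Summing the local Poincaré inequalities gives $\gamma=\gamma'/3^d$. □

### B.2 WHAT CORRUPTION REVEALS

Fix an admissible $(\nu,t)$. For the type under discussion, write $b=(1-a)\nu$ and $\psi(n)=1-a+an/b$. If a slot holds one clean point of that type, its noisy content has density $\psi(n)$ relative to pure noise. Here $n$ is the noisy count of that type.

**Lemma B.1 (Readable checks and hidden keys).**

1. *Each check has a reading computed from $X_t$. Given the keys, the readings are wrong independently, each with probability at most $p$.*
2. *One can couple $X_t$ with a set of leaked keys that is independent of the key values and contains each key independently with probability $p$. For any set $\mathcal A$ of checks, delete from $X_t$ the cloud slots outside $\mathcal A$. Given the keys and the leak set, the remainder can be sampled using only the leak set, the leaked values and the values of the checks in $\mathcal A$.*

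*Proof.* A noisy cloud count is Poisson with mean $b+a\Lambda\le\Lambda$ or $b$, according to the parity of $|w|$. By Chebyshev's inequality, the midpoint test errs with probability at most $4/(a^2\Lambda)\le q$. The parity differs from the check with probability at most $4q$. This proves the first claim.

For a key or witness slot, the noisy laws given its possible clean types, or given that it is empty, have a common part of mass $1-q$. If $t\ge t_0$, this holds because the clean point survives with probability at most $q$. If $\nu\equiv\Lambda$, each law is within total variation $\frac12\mathbb E|\psi-1|\le1/(2\sqrt b)$ of pure noise. There are at most $15$ types, and $15/(2\sqrt b)\le q$.

We may therefore give each such slot an exposure coin with heads probability $q$. The clean content is consulted only on heads. Write a witness slot's coin as the conjunction of independent coins, one for each key of its check, each with heads probability at most $q^{1/4}$. Also draw the omission coins of the sampler for all keys, whatever their values.

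Declare a key leaked if its exposure coin, one of its omission coins or one of its witness coins is heads. These events are independent across keys and have probability at most $9q^{1/4}=p$. An extra coin per key makes the probability exactly $p$. Given the leak set, all coins can be drawn key by key.

An exposed slot involves only leaked keys. The parity of $|w|$ is the check plus the omitted keys, which are leaked. Each remaining slot can thus be sampled from the stated information. □

Next we turn a field into predictions of keys. Let $n_i$ be the noisy count in the slot of key $x_i$, and let $U_i$ be an independent uniform point of that slot. Set

$$\widehat x_i=0\quad\Longleftrightarrow\quad\widehat\pi_i:=\psi(n_i)\,\frac{\widehat\lambda(U_i;X_t)-b}{a}>\frac12. \tag{9}$$

Let $x'$ be a conditionally independent copy of the keys given $X_t$.

**Lemma B.2 (Accurate fields predict keys).** *There is $c_1=c_1(\varepsilon,T)>0$ such that, for any set $\mathcal J$ of keys,*

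$$\sum_{i\in\mathcal J}\Pr(\widehat x_i\ne x_i)\le\sum_{i\in\mathcal J}\big(4\Pr(x_i\ne x_i')+\delta\big)+\frac{\mathcal E_t(\widehat\lambda)}{c_1}.$$

*Proof.* Given $x_i$, its noisy slot is independent of the rest of $X_t$. Relative to a Poisson reference with intensity $b$ on that slot, $X_t$ has density $w_1+w_0\psi(n_i)$. The weights correspond to the two values of $x_i$ and depend only on points outside the slot. Put $\pi_i=\Pr(x_i=0\mid X_t)$. On the slot, the insertion ratio gives

$$\lambda_t=b\,\frac{w_1+w_0\psi(n_i+1)}{w_1+w_0\psi(n_i)}=b+\frac{a\pi_i}{\psi(n_i)}\le\Lambda+\frac1\varepsilon.$$

Hence $|\widehat\pi_i-\mathbf 1\{x_i=0\}|<3/8$, and the prediction is correct, unless one of the following events occurs.

- $|\pi_i-\mathbf 1\{x_i=0\}|\ge1/4$. By Markov's inequality, this has probability at most $4\Pr(x_i\ne x_i')$.
- $\psi(n_i)>2$. For $t\ge t_0$, this requires a surviving point or more than $b/a$ noise points, which has probability at most $2a\le\delta$. For $\nu\equiv\Lambda$, it requires $n_i>2b$, which has probability at most $b/(b-1)^2\le\delta$.
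- $|\widehat\lambda-\lambda_t|\ge e^{-T}/16$ at $U_i$.

Let $c_1>0$ be the infimum of $D_{\rm P}(x\|y)$ over $0\le x\le\Lambda+1/\varepsilon$ and $y>0$ with $|x-y|\ge e^{-T}/16$. The key slots are disjoint and have unit mass. By (1), the probabilities of the last events sum to at most $\mathcal E_t/c_1$. □

### B.3 CIRCUITS AS PARITY SYSTEMS

For $\mathcal C_0$, introduce a uniform key $x_i^\sigma$ for each line $i$ and time $0\le\sigma\le\ell$, and a uniform key $\xi$ for each scramble. A gate in layer $\sigma$ has one *transport check* on each of its lines:

$$x_i^\sigma+x_i^{\sigma-1}\ \text{ for a probe},\qquad x_i^\sigma+x_i^{\sigma-1}+\xi g_i\ \text{ for a scramble}.$$

A probe with $h\ne0$ also has the check $h\cdot x^{\sigma-1}$. If all checks of gates outside $F$ vanish, the keys form an $F$-null history.

Use time and block number as the first two cell coordinates. Place a gate's checks and its key $\xi$ in the cell of its first output block. This gives a parity system on an $(\ell+1)\times N_k\times1\times\dots\times1$ box.

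A gate has at most five checks. It *owns* at most five keys, namely its inputs and $\xi$. We use two fault sets: the gates with a misread check, and the gates owning a leaked key. In either case Proposition A.3 applies with $p_0=5p$. For $s\le4\Omega_{k+1}$, a message line is therefore spoiled with probability at most

$$40M^2p\le\delta-2p. \tag{10}$$

Let $y$ be the vector of final keys on the message lines.

**Lemma B.3 (Secrecy).** *Fix the leak set, and let $F$ be the gates owning a leaked key. Let $I$ contain the message lines that are spoiled by $F$ or whose final key is leaked. The conditional law of the circuit checks and leaked circuit keys, given $y$, depends only on $(\Phi y,y_I)$.*

*Proof.* The observations are a linear function of $y$ plus a linear function of the other, uniform keys. Their conditional law is uniform on a coset. This coset is determined by those functionals $w\cdot y$ that equal a linear combination of the observations.

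Fix such a combination. Let $v_i^\sigma$ be the coefficient of the transport check $(\sigma,i)$, and put $v^0=0$. At a gate outside $F$, the coefficients of all owned keys must cancel among the checks. For $\operatorname{probe}(h)$, this says $v^\sigma+v^{\sigma-1}\in\{0,h\}$ on its lines. For $\operatorname{scramble}(g)$, it says $v^\sigma=v^{\sigma-1}$ on its lines and $g\cdot v^\sigma=0$. Thus $v$ is an $F$-null history of the dual circuit.

Comparing the coefficients of final keys gives $w_i=v_i^\ell$ for message lines $i\notin I$. By Proposition A.3(2), $w$ agrees outside $I$ with a vector in the row space of $\Phi$. Hence $(\Phi y,y_I)$ determines $w\cdot y$. □

## C PROOFS OF THE FIELD ERROR BOUNDS

### C.1 THE LOCALITY LOWER BOUND

*Proof of Theorem 2.* **Construction.** Choose $k$ with $\Omega_k\le R<\Omega_{k+1}$. Take $\Phi=0$ with $s=\lceil3R/\Theta_k\rceil\le4\Omega_{k+1}$ rows. By (8), $3R\le\ell\le8R$. On each message line add a *source check* equal to the initial key $x_i^0$, in that key's cell.

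Place independent copies in an aligned grid of boxes of size $(\ell+R+2)\times N_k\times1\times\dots\times1$. Every source cloud is then more than $R$ from every final key. Let $y$ now collect the final message keys of all copies. By (6), their number is

$$J\ge\frac L{22R}\cdot\frac L{2N_k}\cdot L^{d-2}D_k\ge\frac{c_0L^d}{44R}.$$

**The full configuration determines most outputs.** Compare the readings with the true keys $x$ and with the posterior copy $x'$. This gives two fault sets $F,F'$ with the same law. The sum $x+x'$ is an $(F\cup F')$-null history.

Suppose line $i$ is spoiled by neither set, and its source reading is correct for both key vectors. The initial keys then agree, and Proposition A.3(1) gives $y_i=y_i'$. By (10), $\Pr(y_i\ne y_i')\le2\delta$. Lemma B.2 yields

$$\sum_i\Pr(\widehat y_i\ne y_i)\le9\delta J+\mathcal E_t/c_1. \tag{11}$$

**Local observations do not.** Let $Z$ consist of the leak set, the query points $U_i$, and $X_t$ without the source clouds. The predictions (9) are functions of $(Z,S)$.

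Apply Lemma B.1(2) with $\mathcal A$ the circuit checks, and Lemma B.3 with $\Phi=0$ and the smallest allowed $I$. Given $Z$, the coordinates of $y$ outside $I$ are independent uniform bits. By (10),

$$H(y\mid Z,S)\ge(1-\delta)J-H(S).$$

Binary entropy satisfies $h_2(e)\le\log_2(3/2)+e$. Fano's inequality in each coordinate therefore gives

$$H(y\mid Z,S)\le0.585J+\sum_i\Pr(\widehat y_i\ne y_i).$$

Together with (11), these imply $\mathcal E_t\ge c_1(0.4J-H(S))$. □

### C.2 THE UPPER BOUND

*Proof of Proposition 3.* Partition $W$ into $\lceil L/R\rceil^d$ equal cubes $A$, and let $Q_0$ be the product of the marginals of $P_0$ on them. Corruption preserves independence between cubes, so the noisy field $\widehat\lambda_t$ of $Q_0$ has range $R$.

Let $\partial A$ be the marked points of $A$ within distance $r$ of another cube. The Markov property gives $I(X_A;X_{A^c})=I(X_{\partial A};X_{A^c})$. Relative to the Poisson process of intensity $B$, the density of $P_0$ cannot increase when a point is added. This property survives conditioning on a region and marginalization.

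The conditional density of $X_{\partial A}$ given $X_{A^c}$ is thus at most its value at the empty set, which is at most $e^{B\mu(\partial A)}$. In nats,

$$\operatorname{KL}(P_0\|Q_0)\le\sum_AI(X_A;X_{A^c})\le B\sum_A\mu(\partial A)\le2dKBr\,L^d/R.$$

We use two results of Anonymous (2027). Theorem 2 there states that $\lambda_t=(1-a)\nu+a\,\mathbb E[f\mid X_t]$. Both noisy fields therefore lie between $(1-a)\nu$ and $\nu+B$. For such fields, equation (51) there expresses the relative entropy of the reverse processes on $[\varepsilon',T']$, started from the common law $P_{T'}$, as $\int_{\varepsilon'}^{T'}\mathcal E_t\,\mathrm dt$ plus a nonnegative removal term.

The forward path laws from $P_0$ and $Q_0$ have relative entropy $\operatorname{KL}(P_0\|Q_0)$. Restriction to $[\varepsilon',T']$, time reversal and the chain rule give $\int_{\varepsilon'}^{T'}\mathcal E_t\,\mathrm dt\le\operatorname{KL}(P_0\|Q_0)$. Let $\varepsilon'\downarrow0$ and $T'\uparrow\infty$. □

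### C.3 THE COMPUTATIONAL LOWER BOUND

*Proof of Theorem 4.* **Construction.** Put $D=D_k$ and $s=\lfloor D/2\rfloor\le\Omega_k$, and take $\Phi$ uniform. At the end of each message line add a Bernoulli$(1/50)$ key $e_i$ and an *output check* $y_i+e_i$. There are no source checks. By (8), $\ell+1\le6\Omega_k^2$.

Let $L=L_k=\lceil\Omega_k^{3/\eta}\rceil$, and fill $W$ with independent copies, each with its own matrix. By (7), $L$ is polynomial in $s$. For large $k$, the number of message lines is

$$J\ge\frac{c_0L^d}{24\Omega_k^2}\ge\frac{c_0}{24}L^{d-2\eta/3}.$$

**An accurate field predicts the outputs.** Consider one copy. Since $h_2(0.1)<0.47$, a union bound shows that with probability $1-o(1)$ no nonzero word of $\ker\Phi$ has weight at most $0.1D$.

Let $E$ be the set of lines that are spoiled by misread checks or have a misread output check. Define $E'$ in the same way for the posterior copy. By (10) and Markov's inequality, $|E|,|E'|\le0.02D$ except with probability $100\delta$. Both noise vectors have weight at most $0.03D$ with probability $1-o(1)$.

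Outside $E\cup E'$, Proposition A.3(1) gives $y+y'=z$ for some $z\in\ker\Phi$. The output checks show that $z$ equals the sum of the two noise vectors there. On the preceding events $z$ has weight at most $0.1D$, so $z=0$. Hence $\Pr(y_i\ne y_i')\le102\delta+o(1)$.

Suppose $\mathbb E\,\mathcal E_t<L^{d-\eta}=o(J)$ for infinitely many $k$. For large such $k$, Lemma B.2 bounds the average prediction error by

$$409\delta+o(1)<0.005. \tag{12}$$

**Reduction.** Given a challenge $(\Phi',\sigma')$, proceed as follows.

1. Choose a uniform copy and a uniform message line $i$ in it. Draw the leak set, whose law does not depend on the matrices. Let $I$ be the lines of this copy that are spoiled by leaks, or whose key $y_j$ or $e_j$ is leaked. Reject if $i\in I$ or $|I|>D/5$. By (10), this has probability at most $6\delta$.
2. Choose a set $G$ of $\lceil3s/2\rceil$ lines outside $I\cup\{i\}$. Use $\Phi'$ for these columns of $\Phi$. Draw the other columns and $e_{G^c}$ from their true laws, and put $\sigma=\sigma'+\Phi_{G^c}e_{G^c}$.
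3. Draw a uniform vector $v$ as the values of the output checks. Solve $\Phi\widetilde y=\Phi v+\sigma$ and $\widetilde y_I=v_I+e_I$ by Gaussian elimination. Reject if there is no solution.
4. Draw the other circuit keys uniformly. Compute the circuit checks and leaked values with $\widetilde y$ in place of $y$. Generate the other copies from their true laws, and sample $X_t$ by Lemma B.1(2).
5. Compute $\widehat y_i$ by (9). Accept if $\widehat y_i\ne v_i+e_i$.

All draws can be made to negligible total variation error by polynomial-size circuits. The margin between $3/8$ and $1/2$ in Lemma B.2 absorbs rounding in (9).

Suppose the challenge is a syndrome, and let $e_G$ be its noise vector. Then $y=v+e$ is uniform, independent of $e$, and solves the equations in step 3. By Lemma B.3, replacing $y$ with $\widetilde y$ leaves the conditional law of $X_t$ unchanged. By (12), the acceptance probability is below $0.005$.

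Suppose instead that $\sigma'$ is uniform. The bit $e_i$ enters steps 1–4 only through $\sigma$, which is now uniform and independent of it. Thus $(\widehat y_i,v_i)$ and the rejection events are independent of $e_i$. Step 3 has a solution whenever $\Phi'$ has full row rank, which has probability $1-o(1)$. The acceptance probability is therefore at least $(1-6\delta-o(1))/50>0.019$.

The advantage exceeds $0.01$ for infinitely many $s$, contradicting LPN. □
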